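# Submodular linear programs on forests with a regular side constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We add one equation to the linear programs of Faigle and Kern on rooted forests. The elements are labeled, so that each antichain spells a word, and the equation prescribes the total weight of the antichains whose words lie in a fixed regular language. For submodular costs given by an oracle, we determine exactly the languages for which these programs are solvable in polynomial time. The criterion consists of three conditions on the syntactic monoid. For every other regular language, $n^{\Omega(\log n)}$ oracle calls are necessary, already for multidimensional transportation problems.

*Keywords:* Submodular function; Monge property; Rooted forest; Regular language; Nilpotent group; Oracle complexity

## 1. Introduction

Faigle and Kern [8] gave a common explanation for the greedy algorithm of Edmonds [7] and for the NW-corner rule under Monge costs [13, 4, 17]. Their linear programs have one constraint for each member of a family of antichains in a rooted forest. The model is formulated for arbitrary families, but it is solved only when the associated ideals are closed under union and intersection. In that case it is a linear image of the classical submodular model [1] (see also [9]). Later work retained the greedy algorithm on more general orders by modifying the submodular inequality [14].

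Closure under union and intersection is easily lost. It fails when the lines of a transportation problem must satisfy a parity condition or avoid a pattern. Some such conditions are harmless. Submodular functions can be minimized in polynomial time under parity constraints [11, 10], under congruences modulo a fixed prime power [16], and outside hierarchies of lattices of fixed depth [15]. Others, such as cardinality constraints, are intractable [21]. Composite moduli were left open by Nägele, Sudakov and Zenklusen [16], and there is a known obstruction to their method in that case (cf. [5]).

We consider all conditions that a finite automaton can check. The side constraint prescribes how much is shipped along the accepted antichains. Our main result, Theorem 2.1, decides for every regular language whether the resulting programs can be solved in polynomial time when the costs are given by an oracle. It uses no complexity-theoretic assumption. The boundary is rather delicate: the parity of the number of *scattered* occurrences of $ab$ is tractable, while the parity of the number of *consecutive* occurrences is not. The positive part includes congruences with any fixed modulus. The algorithm is not greedy, and its exponent depends on the language and is very large.

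The monoids that arise are known from the study of unambiguous products [19], communication complexity [22] and satisfiability problems over monoids [2]. Our constructions with programs over monoids follow that literature. The algorithm is the enumeration scheme of [10, 16], and most of our work goes into proving it correct.

Section 2 describes the model. Section 3 reduces the positive part to a theorem on polynomials modulo several primes, which is proved in Sections 4 and 5. Section 6 contains the lower bounds.

## 2. The linear programming model

Let $P=(E,\le)$ be a *rooted forest*, i.e., an order in which no element has two upper neighbors. For an ideal $A$, let $A^+$ be its set of maximal elements. A *ring family* is a nonempty family of subsets of a finite set that is closed under union and intersection. In algorithms, ring families are given by their usual digraph representation [11].

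Let $\mathcal A$ be a ring family of ideals of $P$. Let $f:\mathcal A\to\mathbb Z$ be given by an evaluation oracle and be *submodular*:
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B).$$

Fix a regular language $L\subseteq\Sigma^*$. The input lists the elements of $E$ as $e_1,\dots,e_n$, in any order, and gives each a label $\lambda(e)\in\Sigma^*$. Let $w(A)$ be the concatenation of the labels of $A^+$ in this order. Put $\varepsilon(A)=1$ if $w(A)\in L$, and $\varepsilon(A)=0$ otherwise. For $c\in\mathbb Q^E$ and $b\in\mathbb Q$, we study
$$\max\ \sum_{e\in E}c_ex_e+bz\quad\text{s.t.}\quad \sum_{e\in A^+}x_e+\varepsilon(A)z\le f(A)\quad (A\in\mathcal A),\tag{1}$$
and its dual
$$\min\ \sum_{A\in\mathcal A}f(A)y_A\quad\text{s.t.}\quad \sum_{A:\,e\in A^+}y_A=c_e\ \ (e\in E),\qquad \sum_{A:\,w(A)\in L}y_A=b,\qquad y\ge0.\tag{2}$$

For $L=\emptyset$ and $b=0$, these are the programs of [8]. If $P$ is a union of disjoint chains and every $A\in\mathcal A$ meets every chain, then (2) is a multidimensional Monge transportation problem with a quota for the lines in $L$. The choice $b=0$ forbids these lines.

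Let $M$ be the *syntactic monoid* of $L$. It is a finite quotient of $\Sigma^*$, and $L$ is the preimage of a set $F\subseteq M$. For any $s\ne t$ in $M$ there are $u,v\in M$ such that exactly one of $usv$ and $utv$ lies in $F$. From now on we regard labels as elements of $M$.

Choose $\omega\ge1$ such that $s^\omega$ is idempotent for all $s\in M$. For an idempotent $\iota$, let $M_\iota$ be the submonoid generated by the *factors* of $\iota$, i.e., by the elements $a$ with $\iota\in MaM$. Consider the following conditions, each required for all idempotents $\iota$.

**(N.1)** $(\iota s\iota)^\omega=\iota$ for all $s\in M_\iota$.

If (N.1) holds, then $G_\iota=\iota M_\iota\iota$ is a group with identity $\iota$.

**(N.2)** $\iota st\iota=\iota s\iota t\iota$ for all $s,t\in M_\iota$.

**(N.3)** The group $G_\iota$ is nilpotent.

These conditions can be checked from the multiplication table. In the terminology of semigroup theory, they describe the monoids of the variety **DO** whose subgroups are nilpotent. We will use only the conditions themselves.

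**Theorem 2.1.** *Let $L$ be a fixed regular language.*

(a) *If* (N.1)–(N.3) *hold, then* (1) *and* (2) *can be solved on all rooted forests in oracle time polynomial in the input length and in* $\log(2+\max|f|)$.

(b) *Otherwise there is a $\gamma>0$ such that, for infinitely many $n$, computing the optimal value requires $n^{\gamma\log n}$ oracle calls. If* (N.1) *fails, $2^{\gamma n}$ calls are required. Both bounds hold already when $P$ is a disjoint union of two-element chains.*

We note some special cases. Every commutative monoid satisfies the three conditions. A group satisfies them exactly when it is nilpotent. Counting scattered occurrences of a fixed word modulo $m$ is therefore tractable, because it is done by unitriangular matrices over $\mathbb Z/m\mathbb Z$.

Now let $\Sigma=\{a,b\}$. The language of words containing $aa$ violates (N.1) with $\iota=b$ and $s=aa$. The language of words with an even number of consecutive occurrences of $ab$ violates (N.2) with $\iota=a$ and $s=t=b$.

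## 3. The enumeration algorithm

A *polynomial of degree at most $r$* on a family of sets is a function of the form
$$T\mapsto\sum_{I\subseteq T,\ |I|\le r}a_I.$$
Fix $r\ge1$ and a finite nonempty set $\Pi$ of primes. A *system* consists of one such polynomial $\psi_p$ over $\mathbb F_p$ for each $p\in\Pi$. A set $T$ is *admissible* if $\psi_p(T)\ne0$ for all $p\in\Pi$.

**Theorem 3.1.** *There is a number $d=d(\Pi,r)$ with the following property. Let $f$ be a real submodular function on a ring family $\mathcal D$, and let a system be given for which the largest member $V$ of $\mathcal D$ is admissible. Then there are a set $B\subseteq V$ with $|B|\le d$ and an admissible $T\in\mathcal D$ such that*
$$f(T)\le f(S)\quad\text{for all }S\in\mathcal D\text{ with }B\subseteq S.$$

We postpone the proof. The following algorithm, and the argument for Corollary 3.1, are taken from [10, 16].

**Enumeration Algorithm**

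*Enumerate:* For all $B,C\subseteq V$ with $|B|,|C|\le d$, compute the smallest minimizer of $f$ on $\{S\in\mathcal D\mid B\subseteq S\subseteq V\setminus C\}$, if this family is nonempty.

*Select:* Return a computed admissible set of least value, if there is one.

Each minimization takes oracle-polynomial time [11].

**Corollary 3.1.** *Let $f$ be submodular on a ring family $\mathcal D$ that has an admissible member. Then the Enumeration Algorithm minimizes $f$ over the admissible members of $\mathcal D$.*

**Proof.** Let $S^*$ be an admissible minimizer of $f'(S)=f(S)+\delta|S|$ for a sufficiently small $\delta>0$. Apply Theorem 3.1 to the members of $\mathcal D$ contained in $S^*$. This gives $B\subseteq S^*$ with $|B|\le d$ such that $f'(S)\ge f'(S^*)$ whenever $B\subseteq S\subseteq S^*$.

Apply the theorem also to the complements of the members containing $S^*$. This gives a set $C$ disjoint from $S^*$, with $|C|\le d$, such that $f'(S)\ge f'(S^*)$ whenever $S^*\subseteq S\subseteq V\setminus C$. For every $S\in\mathcal D$ with $B\subseteq S\subseteq V\setminus C$, we obtain
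$$f'(S)\ge f'(S\cap S^*)+f'(S\cup S^*)-f'(S^*)\ge f'(S^*).$$
So $S^*$ is the set computed for $B$ and $C$. $\square$

For an idempotent $\iota$, let $K_\iota$ be the set of words over the alphabet $M_\iota$ whose product $s$ satisfies $\iota s\iota=\iota$. A *pattern* is a concatenation of languages, each of the form $\{a\}$ with $a\in M$ or of the form $K_\iota$, such that all words in the concatenation have the same product.

**Lemma 3.1.** *Finitely many patterns cover all words over $M$.*

**Proof.** Simon's theorem [20] provides a number $h=h(M)$ such that each nonempty word has a factorization tree of height at most $h$ of the following kind. The leaves are the letters. Every inner node either has two children, or has children that all have the same idempotent product.

We assign patterns from the leaves upward. At a binary node, we concatenate the patterns of the two children. At any other inner node, with idempotent $\iota$, we insert $K_\iota$ between the patterns of the first and the last child. The result contains the word of the node, and all its words have product $\iota$. The pattern at the root has at most $3^h$ terms. The empty pattern covers the empty word. $\square$

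**Theorem 3.2.** *Let $L$ be fixed and satisfy* (N.1)–(N.3), *and let $P$ be a rooted forest. Then a rational submodular function on $\mathcal A$ can be minimized in oracle-polynomial time subject to $w(A)\in L$, and also subject to $w(A)\notin L$.*

**Proof.** Put $\chi_e(A)=[e\in A^+]$, where brackets denote truth values. If $e'$ is the upper neighbor of $e$, then
$$\chi_e(A)=[e\in A]-[e'\in A].\tag{3}$$
For a root, the second term is absent. So $\chi_e$ is a polynomial of degree one. Prescribing its value defines a ring subfamily of $\mathcal A$, unless no member qualifies.

Enumerate a pattern from Lemma 3.1 and a division of $e_1,\dots,e_n$ into consecutive, possibly empty, intervals, one for each term. For each term $\{a\}$, also enumerate an element with label $a$ in its interval. There are polynomially many choices. (The empty pattern accounts only for $A=\emptyset$.)

In an interval with term $\{a\}$, require $\chi_e=1$ for the chosen element and $\chi_e=0$ for the others. In an interval with term $K_\iota$, require $\chi_e=0$ whenever $\lambda(e)\notin M_\iota$. By (N.2), the remaining requirement for this interval is
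$$\prod_e(\iota\lambda(e)\iota)^{\chi_e(A)}=\iota\quad\text{in }G_\iota,$$
where $e$ runs through its elements with label in $M_\iota$.

By (N.3), $G_\iota$ is the direct product of its Sylow subgroups. So this equation splits into equations $\prod_e g_e^{\chi_e}=1$ in $p$-groups $H$. In the group algebra $\mathbb F_p[H]$, the left-hand side equals $\prod_e(1+\chi_e(g_e-1))$. The augmentation ideal of $\mathbb F_p[H]$ is nilpotent, so any product of $|H|$ of its elements vanishes. Hence the coefficient of $1$ is a polynomial in $A$ of degree less than $|H|$. It is nonzero exactly when the equation holds.

Multiply all polynomials belonging to the same prime. This gives a system whose parameters $\Pi$ and $r$ depend only on $L$. We have thus covered $\mathcal A$ by polynomially many families, on each of which $\varepsilon$ is constant and Corollary 3.1 applies. $\square$

**Proof of Theorem 2.1(a).** By (3), the function $f(A)-\sum_{e\in A^+}x_e$ is submodular for every $x$. So Theorem 3.2 solves the separation problem for (1). For a polyhedron of known facet complexity, polynomial-time separation yields polynomial-time optimization. It also yields an optimal dual solution supported on inequalities returned by the separation routine, if one exists [11, Chapter 6]. $\square$

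## 4. Frames

This section concerns only the polynomials. The function $f$ enters in Section 5. In both sections, *bounded* means bounded in terms of $\Pi$ and $r$. We put $Q=\prod_{p\in\Pi}p^r$.

An *atom* of a ring family $\mathcal D$ is a class of elements of $V$, outside the smallest member, that no member separates. We identify $\mathcal D$ with the lattice of ideals of the usual order on its atoms. The ideal generated by $I$ is $\downarrow I$, and $[S,T]$ denotes an interval of $\mathcal D$.

A function $\varphi$ from $[S,T]$ to a field has a unique expansion $\varphi(Z)=\sum c(I)$, where $I$ runs through the antichains of atoms in $Z\setminus S$. The coefficients are
$$c(I)=\sum_{J\subseteq I}(-1)^{|J|}\varphi\big((S\cup{\downarrow I})\setminus J\big).$$
The *degree* of $\varphi$ on $[S,T]$ is the largest $|I|$ with $c(I)\neq0$, or $-\infty$ if $\varphi=0$. For $\psi_p$ it is at most $r$.

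A *$k$-cube* in $[S,T]$ consists of pairwise disjoint sets $O,Z_1,\dots,Z_k$ such that $O$ and all $O\cup Z_i$ lie in $[S,T]$. With $Z_J=\bigcup_{i\in J}Z_i$, its *difference* is
$$\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}\varphi(O\cup Z_J).$$
This equals the sum of $c(I)$ over the antichains in $(O\cup Z_1\cup\dots\cup Z_k)\setminus S$ that meet every $Z_i$. So the degree is the largest $k$ for which some $k$-cube has nonzero difference. If the degree is at most $k$, the difference of a $k$-cube is
$$\sum_{a_1\in Z_1,\dots,a_k\in Z_k}c(\{a_1,\dots,a_k\}).\tag{4}$$

We will combine the next observation with Ramsey's theorem, as is done for nilpotent groups in [3].

**Lemma 4.1.** *Let $\varphi$ be a polynomial of degree at most $r$ over $\mathbb F_p$ on the subsets of a disjoint union $N_1\cup\dots\cup N_m$. Suppose that for $|J|\le r$ the value $\varphi(J)$ depends only on the numbers $|J\cap N_i|$. Then for all $J$ it depends only on their residues modulo $p^r$.*

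**Proof.** By Möbius inversion, $\varphi(J)$ is a linear combination of products $\prod_i\binom{|J\cap N_i|}{j_i}$ with all $j_i\le r$. By Lucas' theorem, each factor has period $p^r$ modulo $p$. $\square$

**Lemma 4.2.** *Let $S_1,\dots,S_t\in\mathcal D$ with $t$ bounded. There are $S_1',\dots,S_t'\in\mathcal D$, each with a bounded number of maximal atoms, such that*

(a) *$S_i\subseteq S_j\cup S_l$ implies $S'_i\subseteq S'_j\cup S'_l$;*

(b) *on every expression formed with $\cup$ and $\cap$, each $\psi_p$ takes the same value for the $S_i'$ as for the $S_i$.*

**Proof.** Choose sets satisfying (a) and (b) with $\sum|S_i'|$ minimal. Let $N$ be the set of maximal atoms of one of them. For $J\subseteq N$, delete each $a\in J$ from every $S_i'$ in which it is maximal.

This preserves (a). Indeed, suppose $S_i'\subseteq S_j'\cup S_l'$ and $a\in J$ stays in $S_i'$. Then some atom above $a$ lies in $S_i'$, and hence in $S_j'$ or $S_l'$. So $a$ stays there as well.

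The values in (b) are boundedly many polynomials in $J$ of degree at most $r$. If $N$ is large enough, Ramsey's theorem and Lemma 4.1 give a set $J$ of size $Q$ on which they take the same values as on $\emptyset$. This contradicts minimality. $\square$

Assume that $V$ is admissible, and let $K\ge1$ be a bounded number, to be fixed in Section 5. A *frame* records places where the polynomials can be changed independently. It consists of

- a set $Y\in\mathcal D$;
- a finite rooted tree for each $p\in\Pi$, in which every node has at most $K$ children;
- a possibly empty *block* $W_v\subseteq Y$ for each node $v$, where roots have empty blocks.

A node is *open* if it has fewer than $K$ children. The *region* $R_v$ is the union of the blocks of $v$ and its ancestors. We write $\psi_v=\psi_p$ if $v$ belongs to the tree of $p$. The following properties are required.

**(F.1)** $Y\setminus W_v\in\mathcal D$ for every node $v$.

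**(F.2)** Any two blocks are nested or disjoint. The block of a node is disjoint from the blocks of its siblings and ancestors.

**(F.3)** For every open node $v$, the degree $k_v$ of $\psi_v$ on $[Y\setminus R_v,Y]$ is at least the depth of $v$.

Roots have depth $0$, so $Y=V$ with one-node trees is a frame. Leaves are open, so all depths are at most $r$ and the number of nodes is bounded.

The *value* of a frame is a sum over its nodes. An open node $v$ contributes $k_v+1$. Any other node of depth $i$ contributes an integer constant $\tau_i$. We choose $\tau_{r-1},\dots,\tau_0$ in turn so that $\tau_i$ exceeds every possible total contribution of an open node of depth $i$ and its descendants. The largest value of a frame, denoted $\operatorname{val}(\mathcal D)$, is then bounded.

For an open node $v$, a member $T\subseteq Y$ of $\mathcal D$, and an antichain $I\subseteq T\cap R_v$, put
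$$c_v^T(I)=\sum_{J\subseteq I}(-1)^{|J|}\psi_v\big(((T\setminus R_v)\cup{\downarrow I})\setminus J\big).$$
These are the coefficients of $\psi_v$ on $[T\setminus R_v,T]$. For fixed $I$, this is a polynomial in $T$ of degree at most $r$ that does not involve the atoms of $R_v$.

For each open $v$, fix an antichain $I_v\subseteq R_v$ with $|I_v|=k_v$ and $c_v^Y(I_v)\ne0$. Let $D$ be the ideal generated by all the $I_v$. A set $T\in[D,Y]$ is

- *live* if $c_v^T(I_v)=c_v^Y(I_v)$ for all open $v$;
- *stable for $v$* if $c_v^T(I)=c_v^Y(I)$ for all antichains $I\subseteq T\cap R_v$ with $|I|\ge k_v$;
- *stable* if it is stable for all open nodes.

Stable sets are live. Stability involves several primes and unboundedly many equations. The main step is that, in a frame of largest value, one rational polynomial enforces it.

**Lemma 4.3.** *For a frame of value $\operatorname{val}(\mathcal D)$, there is a polynomial $\Phi:\mathcal D\to\mathbb Q$ of bounded degree such that $\Phi(V)\ne0$, and $S\cap Y$ is stable whenever $\Phi(S)\neq0$.*

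**Proof.** A *cell* is a class of atoms of $Y$ that belong to the same blocks. Let $T$ be live and $v$ open. Call $W\subseteq T$ *critical for $v$ at $T$* if $T\setminus W\in\mathcal D$, the set $W$ lies in one cell outside $R_v$, and $\psi_v$ has degree greater than $k_v$ on $[T\setminus(R_v\cup W),T]$. Maximality of the value has two consequences.

(i) No critical set for $v$ at a live $T$ is disjoint from the blocks of all children of $v$.

(ii) There are no $K$ pairwise disjoint critical sets for $v$ at a live $T$.

To see this, intersect $Y$ and all blocks with $T$. Since $T$ is live, this gives a frame in which no $k_u$ has decreased. If (i) fails, attach the critical set to $v$ as the block of a new leaf. If (ii) fails, replace all descendants of $v$ by $K$ leaves whose blocks are the critical sets. Property (F.2) persists because each new block lies in one cell. In both cases the value increases, which is impossible.

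For an open node $v$, let $C_v$ be $Y$ minus the blocks of the children of $v$. Thus $R_v\subseteq C_v\in\mathcal D$. On $[C_v\cup D,Y]$, let $\Gamma_v$ be the rational indicator function of the sets that are live and stable for $v$.

*Claim. The degree of $\Gamma_v$ is bounded.*

The equation $\Gamma_v(T)=1$ says that certain polynomials $\varphi(T)=c_u^T(I)-c_u^Y(I)$ vanish, where $|I|\ge k_u$ and $I\subseteq C_v\cup D$. Call such a polynomial a *test* of the node $u$.

Suppose $\Gamma_v$ has degree $t$. Then it has full degree on some $t$-cube whose sets $Z_i$ are single atoms. By Huang's theorem [12], a Boolean function of degree $t$ has a point at which at least $\sqrt t$ single-coordinate changes alter its value. So there are a vertex $T$ of this cube and a set $N$ of at least $\sqrt t$ of its atoms with
$$\Gamma_v(T\triangle\{a\})\ne\Gamma_v(T)\quad\text{for all }a\in N.$$
Choose tests $\varphi_a$ with $\varphi_a(T\triangle\{a\})\ne\varphi_a(T)$. If $\Gamma_v(T)=0$, take for all $a$ the same test $\varphi$, one with $\varphi(T)\neq0$.

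Assume that $t$ is sufficiently large. After shrinking $N$, its atoms lie in one cell, they lie all inside or all outside $T$, and their tests belong to one node $u$. This cell is outside $R_u$, since tests of $u$ do not involve the atoms of $R_u$.

Order $N$. Color each subset $N'$ of size at most $r+1$ by the following table, indexed by positions in $N'$: the values at all $T\triangle J$, $J\subseteq N'$, of the tests $\varphi_a$ with $a\in N'$ and of the tests defining liveness. There are boundedly many colors. By Ramsey's theorem, we may assume that subsets of equal size have equal color, and that $N$ consists of an atom $a_0$ followed by consecutive groups $N_1,\dots,N_K$ of $Q$ atoms each.

By Lemma 4.1, liveness of $T\triangle J$ depends only on $|J|$ modulo $Q$. Moreover, $\varphi_a(T\triangle J)$ depends only on whether $a\in J$ and on the numbers, modulo $Q$, of elements of $J$ before and after $a$.

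Put $T_0=T$ if $\Gamma_v(T)=1$, and $T_0=T\triangle\{a_0\}$ otherwise. Then $T_0$ is live, and hence so is $T_1=T_0\cup N_1\cup\dots\cup N_K$. For each $l$, some test of $u$ is nonconstant on $[T_1\setminus N_l,T_1]$:

- If $\Gamma_v(T)=1$, take $\varphi_a$ with $a\in N_l$. Changing entire other groups does not affect it, so it attains both $\varphi_a(T)$ and $\varphi_a(T\triangle\{a\})$.
- If $\Gamma_v(T)=0$, then $\varphi(T\triangle J)$ depends only on $|J|$ modulo $Q$. The residues $0$ and $1$ both occur in the interval and give different values.

So some $c_u^{T'}(I)$ with $|I|\ge k_u$ changes when one atom of $N_l$ is deleted from some $T'$ in this interval. This gives an $(|I|+1)$-cube with nonzero difference in $[T_1\setminus(R_u\cup N_l),T_1]$. Thus all $N_l$ are critical for $u$ at $T_1$, contrary to (ii). The claim follows.

Let $\mathcal H$ be the ring family generated by the sets $Y\setminus W_u$ and the smallest member of $\mathcal D$. It has bounded size and contains every $C_v$. Define
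$$\Phi(S)=[D\subseteq S]\prod_{v\text{ open}}\ \prod_{H\in\mathcal H,\ H\supseteq C_v}\Gamma_v\big((S\cap Y)\cup D\cup H\big).$$
Since $D$ has boundedly many maximal atoms, $\Phi$ has bounded degree. Also $\Phi(V)=1$.

Let $\Phi(S)\ne0$ and $X=S\cap Y$. We show that $X\cup H$ is stable for all $H\in\mathcal H$, which proves the lemma. Suppose not, and choose a maximal $H$ for which stability fails, say
$$c_v^{X\cup H}(I)\ne c_v^Y(I),\qquad |I|\ge k_v.$$
Since $\Phi(S)\neq0$, we have $C_v\not\subseteq H$. Choose a minimal $H'\in\mathcal H$ with $H\subsetneq H'\subseteq H\cup C_v$. For every block $W_u$, the set $H\cup(H'\setminus W_u)$ equals $H$ or $H'$. So $H'\setminus H$ lies in one cell.

Put $T=X\cup H'$ and $W=T\setminus(X\cup H)$. By the choice of $H$, the set $T$ is stable, so $c_v^T(I)\ne c_v^{T\setminus W}(I)$. Therefore the cell containing $W$ is outside $R_v$, and $W$ together with the atoms of $I$ gives a cube with nonzero difference. Thus $W$ is critical for $v$ at $T$. Since $W\subseteq C_v$, this contradicts (i). $\square$

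**Lemma 4.4.** *Let $K>(m|\Pi|r)^2$. Every frame has open nodes $v(l,p)$, for $1\le l\le m$ and $p\in\Pi$, such that $v(l,p)$ lies in the tree of $p$ and the regions belonging to different pairs $(l,p)$ are disjoint.*

**Proof.** For each pair $(l,p)$, independently, start at the root of the tree of $p$ and move to a uniformly random child until an open node is reached. Siblings have disjoint blocks. So a given nonempty set is contained in some block of such a walk with probability at most $r/K$.

If two regions meet, then by (F.2) a nonempty block of one walk is contained in a block of the other. This has probability at most $2r^2/K$. A union bound over all pairs of walks completes the proof. $\square$

## 5. Optimality

We now prove Theorem 3.1. For $B\subseteq V$, put
$$\rho(B)=\min\{f(S)\mid B\subseteq S\in\mathcal D\},$$
and let $\operatorname{cl}(B)$ be the smallest minimizer. The function $\rho$ is monotone and submodular. Moreover,
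$$B\subseteq\operatorname{cl}(C)\quad\text{implies}\quad\operatorname{cl}(B)\subseteq\operatorname{cl}(C).\tag{5}$$
Indeed, the union of the two closures has value at least $\rho(C)$. So their intersection, which contains $B$, has value at most $\rho(B)$.

The next lemma is a form of the counting argument in [16].

**Lemma 5.1.** *Let $\Phi$ be a polynomial of degree at most $j$ over a field, with $\Phi(V)\ne0$. Then $\Phi(\operatorname{cl}(C))\ne0$ for some $C$ with $|C|\le j$.*

**Proof.** Let $a(X)$ be the sum of the coefficients of the monomials $C$ with $\operatorname{cl}(C)=X$. These sums add up to $\Phi(V)$, so there is a minimal $X$ with $a(X)\ne0$. By (5), $\Phi(X)=\sum_{X'\subseteq X}a(X')=a(X)$. $\square$

The following lemma uses the fact that the union or the intersection of two cheap sets is cheap. A related use of this fact occurs in [18].

**Lemma 5.2.** *For $i=1,\dots,k$, let $h_i\ge0$ be submodular on a ring family $\mathcal D_i$ with largest member $Z_i$. Let*
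$$\Lambda(X_1,\dots,X_k)=\sum_{a_1\in X_1,\dots,a_k\in X_k}c(a_1,\dots,a_k)$$
*take values in a field, with $\Lambda(Z_1,\dots,Z_k)\ne0$. Then there are marks $z_i\in Z_i$ with the following property. Whenever $z_i\in X_i\in\mathcal D_i$ for all $i$, there are subsets $X_i'\subseteq X_i$ in $\mathcal D_i$ such that*
$$\Lambda(X_1',\dots,X_k')\ne0\quad\text{and}\quad \max_ih_i(X_i')\le2\max_ih_i(X_i).$$

**Proof.** Call a box $X_1\times\dots\times X_k$ with $X_i\in\mathcal D_i$ *bad* if no such subsets exist. If the lemma fails, the bad boxes cover $Z_1\times\dots\times Z_k$. By inclusion–exclusion, $\Lambda$ is nonzero on the intersection of some nonempty family of bad boxes. Let $X_1\times\dots\times X_k$ be a member of this family for which $\theta=\max_ih_i(X_i)$ is largest.

Call $S\in\mathcal D_i$ *cheap* if $h_i(S)\le\theta$. If $S$ and $T$ are cheap, then $S\cap T$ or $S\cup T$ is cheap. Since
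$$1_S1_T=1_{S\cap T}=1_S+1_T-1_{S\cup T},$$
the integer span of the indicators of cheap sets is closed under multiplication.

So the indicator of the $i$th side of our intersection is an integer combination of indicators of sets $X_i\cap S$ with $S$ cheap. Expanding $\Lambda$ yields cheap sets $S_i$ with $\Lambda(X_1\cap S_1,\dots,X_k\cap S_k)\ne0$. Finally, $h_i(X_i\cap S_i)\le2\theta$ because $h_i\ge0$. So the box is not bad, a contradiction. $\square$

**Proof of Theorem 3.1.** Let $m$ be large enough for the application of Ramsey's theorem in Step 4, which depends only on $\Pi$ and $r$. Fix $K>(m|\Pi|r)^2$. Let $j$ be the degree bound of Lemma 4.3 plus $r$ times the largest possible number of nodes of a frame. A further bounded number $s$ is chosen in Step 5. All constants implied by $O(\cdot)$ are bounded and independent of $s$.

We show by induction on $\operatorname{val}(\mathcal D)$ that a set of size at most $(j+s)\operatorname{val}(\mathcal D)$ has the required property.

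*Step 1: a sublattice with cheap generators.* Let $B_0$ maximize $\rho$ among the sets of size at most $j$. Obtain $B$ from $B_0$ by adding, $s$ times, an element that increases $\rho$ as much as possible. (Terminals are selected in a similar greedy way in [6].) Put
$$\eta=\max_{e\in V}\rho(B\cup\{e\})-\rho(B).$$
By submodularity, each of the $s$ steps gained at least $\eta$. Hence
$$\rho(B_0)+s\eta\le\rho(B).\tag{6}$$

Let $\mathcal D'$ consist of $\operatorname{cl}(B)$ and all nonempty unions of sets $\operatorname{cl}(B\cup\{e\})$. By (5), this is a ring subfamily of $\mathcal D$. It contains $V$ and every set $\operatorname{cl}(B\cup C)$.

Put $g=f-\rho(B)$. For members $S,T$ of $\mathcal D$ containing $B$, we have
$$g(S)\ge0,\qquad g(S\cup T)\le g(S)+g(T),\qquad g(S\cap T)\le g(S)+g(T).\tag{7}$$
In particular, a member of $\mathcal D'$ with $t$ maximal atoms relative to $\mathcal D'$ satisfies $g\le t\eta$.

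Cubes of $\mathcal D'$ are cubes of $\mathcal D$. So a frame in $\mathcal D'$ is a frame of at least the same value in $\mathcal D$. Suppose $\operatorname{val}(\mathcal D')<\operatorname{val}(\mathcal D)$. Then induction gives a set $C$ with $|C|\le(j+s)\operatorname{val}(\mathcal D')$ and an admissible $T$ with
$$f(T)\le f(\operatorname{cl}(B\cup C))=\rho(B\cup C),$$
and $B\cup C$ is the required set.

We may therefore assume $\operatorname{val}(\mathcal D')=\operatorname{val}(\mathcal D)$. We will find an admissible $T$ with $f(T)\le\rho(B)$.

*Step 2: a cheap frame.* Take a frame of largest value in $\mathcal D'$. For each open $v$, choose a $k_v$-cube $O_v,Z_{v,1},\dots,Z_{v,k_v}$ of $\mathcal D'$ in $[Y\setminus R_v,Y]$ with nonzero difference. Let $T_v$ be its top vertex. Apply Lemma 4.2, in $\mathcal D'$, to all the sets
$$Y,\qquad Y\setminus W_u,\qquad T_v,\qquad T_v\setminus Z_{v,i}.$$

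Part (a) preserves the inclusions among these sets. It also preserves disjointness of blocks, and disjointness of the sets $Z_{v,i}$ for fixed $v$. Replace each new cube by the cube whose vertices are its vertices united with the new $Y\setminus R_v$. The vertices are then given by the same expressions in $\cup$ and $\cap$ as the old ones, so by part (b) the difference is unchanged.

We obtain a frame of at least the same value, and we keep the old notation for it. It has largest value in $\mathcal D$. Hence each $k_v$ is also the degree relative to $\mathcal D$. By (7), we have $g=O(\eta)$ on $Y$, on all sets $Y\setminus W_u$, on all vertices of the chosen cubes, and on all unions and intersections of these sets.

From now on we work in $\mathcal D$. For each open $v$ with $k_v\ge1$, apply Lemma 5.2 with
$$\mathcal D_i=\{Z\subseteq Z_{v,i}\mid O_v\cup Z\in\mathcal D\},\qquad h_i(Z)=g(O_v\cup Z),$$
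and with the form $\Lambda_v$ given by (4) for the coefficients $c_v^Y$. This produces at most $r$ marks for each open node.

Multiply the polynomial $\Phi$ of Lemma 4.3 by the indicator of containing all marks. The product has degree at most $j$. By Lemma 5.1, there is a set $C$ with $|C|\le j$ such that
$$X=\operatorname{cl}(C)\cap Y$$
is stable and contains all marks. Since $\operatorname{cl}(C)\cup Y$ contains $B$, submodularity gives
$$f(X)\le\rho(C)+g(Y)\le\rho(B_0)+O(\eta).\tag{8}$$

*Step 3: repairs for one prime.* Choose the nodes $v(l,p)$ by Lemma 4.4, and put
$$R^l=\bigcup_{p\in\Pi}R_{v(l,p)},\qquad U_{l,*}=Y\setminus R^l,\qquad \mu_l=g(U_{l,*}\cup X)\ge0.$$
The sets $R^1,\dots,R^m$ are pairwise disjoint. We claim that there are sets $U_{l,p}\in[Y\setminus R^l,Y]$ with
$$\psi_p(X\cap U_{l,p})\ne0,\qquad g(U_{l,p})\le2r\mu_l+O(\eta).\tag{9}$$

Let $v=v(l,p)$. If $k_v=0$, stability makes $\psi_p$ a nonzero constant on $[X\setminus R_v,X]$, and we take $U_{l,p}=Y$.

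Otherwise put $X_i=X\cap Z_{v,i}$. Then
$$O_v\cup X_i=(U_{l,*}\cup X\cup O_v)\cap(O_v\cup Z_{v,i}).$$
So $X_i\in\mathcal D_i$, and $h_i(X_i)\le\mu_l+O(\eta)$ by (7). Since $X$ contains the marks, there are sets $X_i'\subseteq X_i$ in $\mathcal D_i$ with
$$\Lambda_v(X_1',\dots,X_{k_v}')\ne0,\qquad g(O_v\cup X_i')\le2\mu_l+O(\eta).$$

The sets $X\cap O_v,X_1',\dots,X_{k_v}'$ form a cube in $[X\setminus R_v,X]$. By stability and (4), its difference is $\Lambda_v(X_1',\dots,X_{k_v}')$. So $\psi_p$ is nonzero at some vertex $(X\cap O_v)\cup X'_J$. By (7), the set $U_{l,p}=O_v\cup X'_J$ satisfies (9).

*Step 4: combining the repairs.* Renumber so that $\mu_1\le\dots\le\mu_m$. Color each set of indices $l_1<\dots<l_t$ with $t\le r$ by the table of all values
$$\psi_p(X\cap U_{l_1,\sigma_1}\cap\dots\cap U_{l_t,\sigma_t}),\qquad p\in\Pi,\quad \sigma_1,\dots,\sigma_t\in\Pi\cup\{*\}.$$
By Ramsey's theorem, there are $(2r+1)|\Pi|Q$ indices on which the color depends only on $t$. Among them, choose consecutive groups $N_p$ for $p\in\Pi$, followed by a last group $N_*$, such that
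$$|N_p|\le Q,\quad |N_p|\equiv1\pmod{p^r},\quad |N_p|\equiv0\pmod{Q/p^r},\quad |N_*|=2r|\Pi|Q.$$

For $l\in N_\sigma$, write $U_l=U_{l,\sigma}$. Let $T$ be the intersection of $X$ with all these sets $U_l$.

The sets $X\setminus U_l$ are pairwise disjoint. Therefore
$$J\mapsto\psi_p\Big(X\cap\bigcap_{l\in J}U_l\Big)$$
is a polynomial of degree at most $r$, and Lemma 4.1 applies to it. So $\psi_p(T)=\psi_p(X\cap U_l)$ for any single $l\in N_p$. This value is nonzero by (9). Thus $T$ is admissible.

*Step 5: the cost.* Form $T$ from $X$ by one intersection at a time. If $S$ is the current set, then
$$f(S\cap U_l)\le f(S)+g(U_l)-g(S\cup U_l).$$
For $l\in N_p$, the increase is at most $2r\mu_l+O(\eta)$ by (7) and (9). For $l\in N_*$, the set $S$ still agrees with $X$ on $R^l$. So $g(S\cup U_l)=\mu_l$, and the increase is at most $O(\eta)-\mu_l$.

The group $N_*$ has the largest values $\mu_l$ and at least $2r$ times as many indices as the other groups together. The deletions indexed by $N_*$ therefore pay for all the repairs, up to $O(\eta)$. With (8), we obtain
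$$f(T)\le\rho(B_0)+O(\eta).$$
Choose $s$ at least as large as the implied constant. Then (6) gives $f(T)\le\rho(B)$. $\square$

This completes the proof of Theorem 2.1(a).

## 6. The converse

Take $km$ variables, divided into $k$ classes of size $m$. A *transversal* is a set containing exactly one variable from each class. A *program* over $M$ is a sequence of instructions $(i,s,t)$, where $i$ is a variable and $s,t\in M$ (cf. [3]). On a set $S$ of variables, the instruction yields $t$ if $i\in S$ and $s$ otherwise. The output is the product of these elements.

**Lemma 6.1.** *Suppose a program of length $\ell$ has one output on all transversals and a different output on all proper subsets of transversals. Then there is an instance on at most $\ell+km+2$ two-element chains for which computing the optimal value of* (2) *requires $m^k$ oracle calls.*

**Proof.** Add a constant instruction at each end so that exactly one of the two outputs lies in $F$. Add instructions $(i,1,1)$ so that every variable occurs.

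For each instruction $(i,s,t)$, in order, take a chain whose lower element has label $s$ and whose upper element has label $t$. Let $A(S)$ consist of all lower elements and of the upper elements whose variable lies in $S$. These ideals form a ring family isomorphic to the Boolean lattice on the variables. The product of the labels of $A(S)^+$ is the output on $S$.

Let $b\in\{0,1\}$ be the value of $\varepsilon$ on the transversals. Let $c$ be the average of the incidence vectors of $A(S)^+$ over all transversals $S$. The uniform distribution on the transversals is feasible for (2). The equations of any one chain show that every feasible $y$ has total weight one. So $y$ is supported on sets with $\varepsilon=b$, and it vanishes on all proper subsets of transversals.

For a down-closed family $\mathcal I$ of sets of size at most $k$, define
$$f_{\mathcal I}(A(S))=\begin{cases}-2^{k-|S|},&S\in\mathcal I,\\ 0,&\text{otherwise.}\end{cases}$$
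This function is submodular. Indeed, let $S$ and $T$ be incomparable. If $S\cap T\notin\mathcal I$, all four values are zero. Otherwise the value at $S\cap T$ is at most the sum of the values at $S$ and $T$, and the value at $S\cup T$ is nonpositive.

Let $\mathcal I$ consist of all proper subsets of transversals. Then the optimal value for $f_{\mathcal I}$ is zero. Adding one transversal to $\mathcal I$ makes the optimal value negative, and changes the function only at that transversal. So an algorithm run on $f_{\mathcal I}$ must query every transversal. $\square$

**Proof of Theorem 2.1(b).** We distinguish three cases.

(1) *Condition* (N.1) *fails.* Then $\iota'=(\iota a_1\cdots a_q\iota)^\omega\ne\iota$ for some factors $a_i$ of $\iota$, say $\iota=u_ia_iv_i$. Take $m=2$. For a class whose variables have truth values $x$ and $x'$, use the program
$$\Big(\iota\,\prod_{i=1}^q\big(u_i^{x}\,a_i^{1-x'}\,v_i^{x}\big)\,\iota\Big)^\omega .$$
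Its output is $\iota$ if exactly one variable is present, and $\iota'$ if neither is.

Concatenate these programs over all $k$ classes. The element $\iota'$ is idempotent, and $\iota\iota'=\iota'\iota=\iota'$. So the output is $\iota$ on transversals and $\iota'$ on their proper subsets. Lemma 6.1 gives the bound $2^k$ with $n=O(k)$.

(2) *Condition* (N.1) *holds and* (N.2) *fails.* Then $h=\iota st\iota\,(\iota s\iota t\iota)^{-1}\ne\iota$ in $G_\iota$ for some $s,t\in M_\iota$. For a set $J$ of classes, consider
$$\iota s\Big(\prod_{i\text{ in a class of }J}\iota^{[i\in S]}\Big)t\iota\,(\iota s\iota t\iota)^{-1},$$
where $\iota^0$ is the identity of $M$. The output is $h$ if $S$ misses all classes in $J$, and $\iota$ otherwise.

Raise this program to the power $(-1)^{|J|}$, realizing inverses by $|G_\iota|-1$ repetitions, and multiply over all $J$. By inclusion–exclusion, the output is $h$ if $S$ meets every class, and $\iota$ otherwise. The length is $O(2^kkm)$.

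(3) *Condition* (N.1) *holds and* (N.3) *fails.* Then for every $k$, some iterated commutator $[\dots[[g_1,g_2],g_3],\dots,g_k]$ in $G_\iota$ differs from $\iota$. Replace $g_i$ by $g_i^{n_i}$, where $n_i$ is the number of variables of $S$ in the $i$th class. This is a program of length $O(2^km)$. It outputs the given commutator on transversals, and $\iota$ whenever a class is missed.

In cases (2) and (3), take $m=2^k$. Then $n=O(k4^k)$, and Lemma 6.1 gives the bound $2^{k^2}=n^{\Omega(\log n)}$. $\square$

The multiplier $z$ in (1) may have either sign, so Theorem 2.1 involves both $L$ and its complement. Under (N.1), we can also classify the language on its own.

**Corollary 6.1.** *Let $L$ be a fixed regular language satisfying* (N.1), *for instance one whose syntactic monoid is a group. Then $\min\{f(A)\mid A\in\mathcal A,\ w(A)\in L\}$ can be computed in oracle-polynomial time on all rooted forests if and only if* (N.2) *and* (N.3) *hold.*

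**Proof.** Sufficiency is Theorem 3.2. For necessity, let $h\in G_\iota\setminus\{\iota\}$ be the output on transversals in case (2) or (3).

Suppose that $uhv\in F$ implies $u\iota v\in F$ for all $u,v$. Then $uh^{i+1}v\in F$ implies $uh^iv\in F$ for all $i\ge1$. Since $h$ has finite order, $u\iota v\in F$ also implies $uhv\in F$. This is impossible for distinct elements of the syntactic monoid.

We may therefore take $b=1$ in Lemma 6.1. The constrained minimum is then $0$ for $f_{\mathcal I}$, and it is $-1$ after any one transversal is added to $\mathcal I$. $\square$

The assumption that $P$ is a rooted forest cannot simply be dropped from Theorem 2.1(a), even for $L=\emptyset$.

**Example 6.1.** Let $P$ consist of $k$ unrelated copies of the order $a<a'$, $a<a''$, and let $\mathcal A$ consist of the ideals containing all minimal elements. Regard the $k$ pairs $\{a',a''\}$ as classes. Take $b=0$, and choose $c$ and $f$ as in Lemma 6.1. Then $c$ vanishes on the minimal elements, so every feasible $y$ is supported on ideals meeting all classes. As before, $2^k$ oracle calls are necessary.

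Corollary 6.1 fails without (N.1).

**Example 6.2.** Let $L$ consist of the words over $\{a,b\}$ that contain $aa$. It violates (N.2), with $\iota=b$ and $s=t=a$. Nevertheless, a submodular function can be minimized subject to $w(A)\in L$ in polynomial time. Enumerate the one or two elements whose labels supply the factor $aa$. Require them to lie in $A^+$, and exclude from $A^+$ all elements with nonempty label listed between them. By (3), these requirements define a ring family or the empty family. In contrast, the programs (1) and (2) for this language need exponentially many oracle calls.

We have not classified the one-sided problem of Corollary 6.1 for languages violating (N.1). We also do not know the right order of magnitude of $d(\Pi,r)$, for which our proof gives only a Ramsey-type bound.
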